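# When Repetition Pays: An $N^{16/25}$ Threshold for Online Temperature Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature sampling maximizes entropy under a likelihood budget, provided that the sampled tokens do not affect the distributions that follow. In a language model they do. We ask how long a text must be before an online sampler, which sees the model only along its own output, can profit from this feedback. We answer the question for a random model with $N$ states and texts of length $N^{\kappa}$. For $\kappa<16/25$, no online sampler achieves a higher entropy rate than temperature sampling, although states begin to recur at $\kappa=1/2$. For $16/25<\kappa<1$, we determine the optimal rate exactly. It is strictly higher whenever the budget calls for a temperature below an explicit critical value. Every optimal sampler then spends an explicit positive fraction of its output retracing earlier text, with vanishing entropy. The exponent $16/25$ comes from matching bounds on the time needed to find a short cycle while walking through a random automaton.

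## 1. Introduction

Likelihood-seeking decoders tend to produce repetitive text (Holtzman et al., 2020). Motivated by Kac's lemma on return times (Kac, 1947), Sima et al. (2026a) propose a remedy: maximize the total entropy of the sampling distributions, subject to a budget on the negative log-likelihood. They show that temperature sampling solves this problem offline. They also give an online algorithm, EOS, which asymptotically matches it when the next-token distributions are i.i.d.

Their analysis takes these distributions as given, because the effect of a token on later ones is unpredictable. However, an unpredictable effect can still be reproducible. A model that returns to an earlier state behaves as it did before, and the sampler may remember what happened. This raises two questions. *For how many tokens does temperature sampling remain the best online strategy? What replaces it?*

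**Our Contributions.** We study a model whose feedback is completely unpredictable. It has $N$ states with i.i.d. next-token distributions, and each token leads to an independently chosen state. Until a state recurs, the sampler sees an i.i.d. sequence, as in Sima et al. (2026a).

Two natural guesses for the threshold are the birthday time $N^{1/2}$ and Kac's return time, which is about $N$. Theorem 3.5 shows that at low temperatures both are wrong.

- Below $N^{16/25}$ tokens, temperature sampling is optimal among all online samplers.
- Between $N^{16/25}$ and $N$ tokens, it is never optimal to cool below a critical temperature. The best sampler stays at that temperature for part of the text, and pays for it by repeating a very likely loop for the rest.
- Beyond $N$ tokens, the optimal rate at low temperatures increases again.

In the middle regime, *every* optimal sampler must repeat itself (Corollary 3.6). The objective that was introduced to prevent repetition therefore forces it.

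The threshold reflects the difficulty of building the loop. The sampler cannot backtrack, so to compare two continuations it must wander until it finds its way back. Theorems 3.3 and 3.4 determine how long this takes.

**Relevant Literature.** Sima et al. (2026b) add an exactly feasible version of EOS, with guarantees that still exclude feedback. With feedback, the offline optimum is the sequence-level power distribution, which differs from token-level temperature sampling (Shih et al., 2023; Karan & Du, 2025). Those methods approximate it by training or by evaluating text that is then discarded. Our samplers can do neither.

Regret bounds for deterministic decision processes (Ortner, 2010) become informative only when the horizon exceeds the number of states. Our main results concern shorter horizons.

Chen et al. (2020) and Yoshida (2026) prove lower bounds for finding directed cycles by controlling the ancestors of a vertex in the explored graph, and we borrow this idea. They consider other graph distributions, arbitrary vertex queries, and cycles of any length. We also use branching random walks (Biggins, 1977) and staged search in trees with random costs (Karp & Pearl, 1983). We know of no earlier determination of the online optimum under feedback at these horizons.

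## 2. Problem Setup

Fix an alphabet $\mathcal W$ of size $V\ge2$ and a law $\pi$ on distributions $p$ over $\mathcal W$. We assume that $p(w)\ge\rho>0$ for all $w$, and that $\max_w p(w)$ is not almost surely constant. Logarithms are natural.

The model has state set $[N]$. Each state $x$ has a distribution $p^x\sim\pi$. Each *edge* $(x,w)$ has a uniformly random *head* $\tau(x,w)\in[N]$. All these choices are independent and are made once. Starting from $x_1=1$, generation proceeds by
$$p_t=p^{x_t},\qquad w_t\sim q_t,\qquad x_{t+1}=\tau(x_t,w_t).$$

An *online sampler* chooses $q_t$ as a function of $(x_1,p_1,w_1,\dots,x_t,p_t)$. It may know $N$, $\pi$, the horizon and the budget. Our algorithms only test states for equality. If $\pi$ has no atoms, they can do so from the $p_t$ alone.

The *cost* of step $t$ is $c_t=-\log p_t(w_t)$. We study
$$\mathrm{OPT}(\gamma)=\sup\Big\{\frac1n\,\mathbb E\sum_{t=1}^nH(q_t)\ :\ \mathbb E\sum_{t=1}^n c_t\le\gamma n\Big\}.\tag{1}$$
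The supremum is over online samplers, and expectations are over both the model and the tokens. Limits are taken as $N\to\infty$ with $n=N^{\kappa+o(1)}$ for a fixed $\kappa>0$. We write w.h.p. for "with probability tending to one".

Let $Z_p(\lambda)=\sum_wp(w)^\lambda$. Sampling at temperature $1/\lambda$ uses $p^{(\lambda)}=p^\lambda/Z_p(\lambda)$. For $p\sim\pi$, put
$$\psi(\lambda)=\mathbb E\log Z_p(\lambda),\qquad \varphi(\lambda)=\log\mathbb EZ_p(\lambda).$$
The mean cost of $p^{(\lambda)}$ is $\Gamma(\lambda)=-\psi'(\lambda)$, and its mean entropy is $\psi(\lambda)+\lambda\Gamma(\lambda)$. The function $\Gamma$ decreases strictly to the greedy cost $\gamma_{\rm gr}=\mathbb E[-\log\max_wp(w)]$. Define
$$h_{\rm temp}(\gamma)=\inf_{\lambda\ge0}\{\lambda\gamma+\psi(\lambda)\},\qquad h_{\rm tree}(\gamma)=\inf_{\lambda\ge0}\{\lambda\gamma+\varphi(\lambda)\},\qquad \gamma_0=\sup_{\lambda>0}\frac{-\varphi(\lambda)}{\lambda}.\tag{2}$$
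Here $h_{\rm temp}$ is the optimal entropy rate without feedback. On a tree with i.i.d. distributions, $h_{\rm tree}$ is the rate available with unlimited lookahead, and $\gamma_0$ is the least possible cost per token.

An edge is *opened* when it is first used. At that moment its head is uniform and independent of the past. The opening is a *discovery* if the head has not been visited, and a *collision* otherwise. The opened edges form the *explored graph* $G$. The number $K$ of collisions satisfies
$$\mathbb EK\le n^2/N.\tag{3}$$
A time $t$ is *new* if $x_t$ is visited for the first time, and *old* otherwise. Paths and cycles are directed and do not repeat states, while walks may repeat them.

## 3. Main Results

We first identify the critical temperature and show that old times carry almost no entropy. We then determine when a useful loop can be found, and finally solve (1).

### 3.1. Preliminary Results

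**Lemma 3.1.** *We have $0<\gamma_0\le-\log\mathbb E\max_wp(w)<\gamma_{\rm gr}$. The equation*
$$\psi(\lambda_c)+\lambda_c\gamma_0=0\tag{4}$$
*has a unique nonnegative solution, and $\lambda_c>1$. With $\gamma_c=\Gamma(\lambda_c)$, every $\gamma\in(\gamma_{\rm gr},\gamma_c)$ satisfies*
$$h_{\rm temp}(\gamma)<\lambda_c(\gamma-\gamma_0)<h_{\rm tree}(\gamma).\tag{5}$$

*Proof.* We have $\varphi(\lambda)\ge0$ for $\lambda\le1$, and $\varphi(2)<0$. For $\lambda\ge1$, Jensen's inequality gives $\varphi(\lambda)\ge\lambda\log\mathbb E\max_wp(w)$. These facts and the strict concavity of the logarithm prove the first claim.

The function $\psi(\lambda)+\lambda\gamma_0$ is positive at $\lambda=1$ and has derivative at most $\gamma_0-\gamma_{\rm gr}<0$. This proves the second claim.

At $\lambda_c$, the function $\lambda\gamma+\psi(\lambda)$ equals $\lambda_c(\gamma-\gamma_0)$ and has nonzero derivative. This gives the left inequality in (5). For the right one, write $\gamma=\theta\gamma_c+(1-\theta)\gamma_0$ with $0<\theta<1$, so that
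$$\lambda\gamma+\varphi(\lambda)=\theta[\lambda\gamma_c+\varphi(\lambda)]+(1-\theta)[\lambda\gamma_0+\varphi(\lambda)].$$
Since $\varphi\ge\psi$, the first bracket is at least $\lambda_c(\gamma_c-\gamma_0)$, with equality possible only at $\lambda_c$. The second bracket is nonnegative. They cannot both be minimal at $\lambda_c$, because their derivatives differ. Finally, the infimum over $\lambda$ is attained, since $\lambda\gamma+\varphi(\lambda)\ge\lambda(\gamma-\gamma_0)$. □

The next lemma is proved in Appendix A.

**Lemma 3.2.** *If $\kappa<1$, then every online sampler satisfies*
$$\mathbb E\sum_{t\text{ old}}H(q_t)=o(n),\qquad \mathbb E\sum_{t\text{ old}}(c_t-\gamma_0)\ge-o(n).$$

### 3.2. An Online Algorithm for Finding a Loop

To benefit from old times, a sampler must reuse the same edges often, and this requires short cycles. We begin with a lower bound, proved in Appendix B.

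**Theorem 3.3 (Lower Bound).** *If $n=o(N^{16/25})$, then for every online sampler, w.h.p. $G$ has no cycle of length at most $N^{7/25}$.*

*Idea of the proof.* A cycle of length $g$ closes when an opening hits a state from which the current state is reachable in fewer than $g$ steps. The sampler can enlarge this set of states by chaining collisions together and then merging the chains.

Let $K\approx n^2/N$ and $\delta=gn/N$. In the relevant range, the set has at most about $gK\delta^{3/2}$ states. Only about $Kg$ openings can aim at such an enlarged set, so the closing probability is about $K\delta^{7/2}$.

Optimizing a loop of length $g$ takes about $g$ returns to known territory, which suggests $g\approx K$. Then $K\delta^{7/2}=n^{25/2}/N^8$, and this reaches one at $n=N^{16/25}$.

Algorithm 1 carries out this chaining and merging. Put $u=\lceil N^{1/25}\rceil$ and $b=\lceil\sqrt{\log N}\rceil$. We use the following terms.

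- A *jump* consists of $\lceil\log^3N\rceil$ uniformly random tokens.
- A *stretch* consists of $u^7$ consecutive jumps. We identify it with its set of jump endpoints.
- A *$d$-probe* at a set makes up to $d$ jumps, and stops as soon as one ends in the set.
- A *funnel* consists of a state, its *apex*, and some stretches, its *feeders*. Each state of a feeder has a known route to the apex.

---

**Algorithm 1** Finding a likely loop

1. **Build a way home.** Make $u^9$ jumps. Call the last endpoint the *hub*, and let $\mathcal H$ be the set of endpoints. For $j=0,1,\dots$ while $2^j<u^7$, run trials consisting of $u^9$ jumps followed by a $u^9$-probe at $\mathcal H$. After $2^j$ successes, add to $\mathcal H$ the first $u^9$ endpoints of each successful trial.

   From now on, to go to a state, jump until $\mathcal H$ is hit and follow known routes through the hub.

2. **Stock.** Make $u^9$ pairs of consecutive stretches.

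3. **Chain.** Build $u^3$ funnels. Each starts with its apex at the hub and is extended $u$ times. To extend it, send $u^6$-probes from the apex until one hits the second stretch of an unused pair. The state hit becomes the apex, and the first stretch of that pair becomes a feeder.

4. **Merge.** While there are $m>1$ funnels, call $\lceil m/4\rceil$ of them senders and the rest receivers. Make $\lceil u^7/m\rceil$ stretches from each receiver's apex. For each sender in turn, send $u^7$-probes from its apex until one hits such a stretch of an unmatched receiver. Merge the two funnels, with the state hit as apex.

5. **Optimize.** Grow a walk from the final apex. At each stage, try all $V^b$ words of length $b$ from its end and append the cheapest. Stop once it has $u^7\log^5N$ tokens.

6. **Close.** Send $u^7$-probes from the end of this walk until one hits a feeder. Follow the known route to the apex.

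---

**Theorem 3.4.** *Fix $\eta>0$. W.h.p. the model has the following property. From any starting state, Algorithm 1 w.h.p. stops within $N^{16/25+o(1)}$ tokens, on a known closed walk of length $N^{7/25+o(1)}$ and mean cost at most $\gamma_0+\eta$.*

The proof is in Appendix C. By Lemma 3.1, for small $\eta$ this loop is more likely per token than greedy decoding.

### 3.3. The Optimal Entropy Rate

**Theorem 3.5.** *Fix $\gamma>\gamma_{\rm gr}$.*

1. *If $\kappa<16/25$, then $\mathrm{OPT}(\gamma)\to h_{\rm temp}(\gamma)$.*
2. *If $16/25<\kappa<1$, then*
$$\mathrm{OPT}(\gamma)\to\begin{cases}\lambda_c(\gamma-\gamma_0),&\gamma<\gamma_c,\\ h_{\rm temp}(\gamma),&\gamma\ge\gamma_c.\end{cases}$$
3. *If $\kappa>1$, then $\liminf\mathrm{OPT}(\gamma)\ge h_{\rm tree}(\gamma)$.*

By (5), the optimal rate jumps at both $\kappa=16/25$ and $\kappa=1$ whenever $\gamma<\gamma_c$.

*Proof.* Part 3 is proved in Appendix C. For the other parts we use the identity
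$$H(q)+\lambda\sum_wq(w)\log p(w)=\log Z_p(\lambda)-D(q\,\|\,p^{(\lambda)}).\tag{6}$$

*Temperature sampling attains $h_{\rm temp}$ for $\kappa<1$.* Take $\lambda$ with $\Gamma(\lambda)<\gamma$ and let $q_t=p_t^{(\lambda)}$. The entropies $H(q_t)$ are bounded away from zero, so Lemma 3.2 gives $o(n)$ old times in expectation. At a new time, $p_t$ has law $\pi$ independently of the past. The cost per token therefore tends to $\Gamma(\lambda)$, and the entropy per token to $\psi(\lambda)+\lambda\Gamma(\lambda)$. Now let $\lambda$ decrease to the minimizer defining $h_{\rm temp}(\gamma)$.

*Upper bound in part 1.* Fix $\lambda\ge0$. Let $\xi_i$ be the value of $\log Z_p(\lambda)-\psi(\lambda)$ at the $i$-th state visited, and pad the sequence with independent copies. The $\xi_i$ are i.i.d., bounded and centered. By Hoeffding's inequality, w.h.p. every interval $I\subseteq[n+1]$ satisfies
$$\Big|\sum_{i\in I}\xi_i\Big|\le C\sqrt{|I|\log n}.$$

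A newly discovered state has no opened edge, so a discovery is immediately followed by another opening. Hence all but at most $2K+1$ edges of $G$ lead from the $i$-th state to the $(i+1)$-th, for some $i$. Two uses of the same edge enclose a cycle. By Theorem 3.3, w.h.p. no edge is used more than $1+nN^{-7/25}$ times.

Cutting the trajectory at the exceptional edges thus leaves at most
$$J=1+(2K+1)(1+nN^{-7/25})$$
intervals. By Cauchy–Schwarz, the sum of $\xi$ along the trajectory is at most $C\sqrt{nJ\log n}$. By (3) and $\kappa<16/25$, we have $\mathbb EJ=o(n/\log n)$. The sum is always $O(n)$, so its expectation is at most $o(n)$. Then (6) gives
$$\mathbb E\sum_tH(q_t)\le\lambda\,\mathbb E\sum_tc_t+n\psi(\lambda)+o(n).\tag{7}$$
Apply the budget and minimize over $\lambda$.

*Upper bound in part 2.* Let $\theta$ be the expected fraction of new times. By Lemma 3.2, the new times have total expected cost at most $n(\gamma-(1-\theta)\gamma_0)+o(n)$, and they carry all but $o(n)$ of the entropy. Applying (6) at these times gives
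$$\frac1n\mathbb E\sum_tH(q_t)\le\lambda(\gamma-\gamma_0)+\theta\big(\psi(\lambda)+\lambda\gamma_0\big)-\frac1n\mathbb E\sum_{t\text{ new}}D(q_t\|p_t^{(\lambda)})+o(1).\tag{8}$$
If $\gamma<\gamma_c$, take $\lambda=\lambda_c$. If $\gamma\ge\gamma_c$, take the minimizer defining $h_{\rm temp}(\gamma)$. It is at most $\lambda_c$, so the coefficient of $\theta$ is nonnegative and we may replace $\theta$ by $1$.

*Achievability in part 2 for $\gamma<\gamma_c$.* Fix $0<\theta'<(\gamma-\gamma_0)/(\gamma_c-\gamma_0)$. Sample $\lfloor\theta'n\rfloor$ tokens at temperature $1/\lambda_c$, run Algorithm 1, and repeat its loop until time $n$.

By Theorem 3.4, the expected cost per token is at most $\theta'\gamma_c+(1-\theta')(\gamma_0+\eta)+o(1)$. This is below $\gamma$ for small $\eta$. By (4), the entropy per token is at least $\theta'\lambda_c(\gamma_c-\gamma_0)-o(1)$. Let $\theta'$ increase to its upper limit. □

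**Corollary 3.6.** *Let $16/25<\kappa<1$ and $\gamma_{\rm gr}<\gamma<\gamma_c$. For every asymptotically optimal sequence of feasible samplers, the expected fraction of old times tends to*
$$\frac{\gamma_c-\gamma}{\gamma_c-\gamma_0}>0.$$
*These times carry entropy $o(n)$, and $\mathbb E\sum_{t\text{ new}}D(q_t\|p_t^{(\lambda_c)})=o(n)$. In contrast, a feasible sampler whose entropies $H(q_t)$ are bounded away from zero has rate at most $h_{\rm temp}(\gamma)+o(1)$.*

*Proof.* The divergence bound is (8) at $\lambda_c$, and the entropy bound is Lemma 3.2. Pass to a subsequence along which $\theta$ converges. By (8), the function $\lambda(\gamma-\gamma_0)+\theta(\psi(\lambda)+\lambda\gamma_0)$ is minimal at $\lambda_c$. Its derivative vanishes there, so $\theta=(\gamma-\gamma_0)/(\gamma_c-\gamma_0)$. For the last claim, Lemma 3.2 forces $\theta\to1$ in (8). □

The last claim covers every adaptive temperature rule with a capped inverse temperature, including EOS as implemented, whenever it meets the budget.

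*Remark 3.7.* Letting $\lambda\to\infty$ in (7) shows that no sampler beats the greedy cost $\gamma_{\rm gr}$ by a constant per token when $\kappa<16/25$. By Theorem 3.4, one does when $\kappa>16/25$. The same threshold therefore governs pure likelihood maximization.

*Remark 3.8.* The critical temperature can be high. Let $V>2$. Suppose that $p$ is uniform with probability $1/2$, and otherwise has a token of probability at least $1/2$. Then $\gamma_0\le\log4$, and $\psi(\lambda)\le\frac12(1-\lambda)\log V$ for $\lambda\ge1$. Equation (4) gives $1/\lambda_c\ge1-4/\log_2V$. For $V=2^{16}$ this is at least $0.75$, above the customary temperature $0.7$.

## Concluding Remarks

In a random finite-state model, ignoring feedback is justified well past the first recurrence. At low temperatures it stops being justified at $N^{16/25}$ tokens, and from there to $N$ tokens the entropy objective requires repetition. A single budget for the whole text allows a repeated, very likely passage to pay for randomness elsewhere.

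We have not treated the boundary cases $\kappa=16/25$ and $\kappa=1$, and for $\kappa>1$ we prove only a lower bound on the rate. The results concern random models with a fixed alphabet. We make no empirical claim about trained networks.

## A. Proof of Lemma 3.2

**Lemma A.1.** *Let $\kappa<1$ and $\eta>0$. There is a constant $C$ such that, for every sampler, w.h.p. the following hold for all $m\ge0$:*

*(a) $G$ has at most $CNe^{\eta m}$ walks with $m$ edges;*

*(b) each such walk costs at least $(\gamma_0-\eta)m-C\log N$.*

*Proof.* Number the states in order of first visit, and put $\epsilon=(n+1)/N$. Describe a path with $j$ edges, $i$ of them collisions, by three items: its word, the positions of its collisions, and the numbers of its first state and of its $i$ collision heads. There are at most $(2V)^j(n+1)^{i+1}$ descriptions.

Fix a description. The tail of each prescribed collision is reached from a numbered state by discoveries with prescribed tokens. These discoveries have all been opened by the time the tail is first visited. The prescribed opening can therefore be recognized before its head is revealed. It hits the prescribed, already visited state with conditional probability $1/N$. The $i$ openings occur at distinct stopping times, so the description is realized with probability at most $N^{-i}$.

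Such a path thus exists with probability at most $(2V)^j(n+1)\epsilon^i$. Every cycle contains a collision and can be started at that collision's head. For cycles the bound is therefore $(2V)^j\epsilon^i$, with $i\ge1$.

Choose a constant $r$ with $(n+1)\epsilon^r\to0$. For every fixed $j$, w.h.p.:

- $G$ has no cycle of length at most $j$;
- every path with $j$ edges has fewer than $r$ collisions;
- every state is the head of fewer than $r$ collisions.

The last statement fails with probability at most $(n+1)\binom nrN^{-r}$.

Each state has at most one incoming discovery. Tracing backwards, at most $(1+jr)^r$ walks with $j$ edges end at any given state. Choose $j$ with $(1+jr)^r\le e^{\eta j}$ and cut longer walks into blocks. This proves (a) with constant $r^j$.

For (b), choose $\lambda>0$ with $\varphi(\lambda)\le-\lambda(\gamma_0-\eta/2)$. Sum $e^{-\lambda\,\mathrm{cost}}$ over all paths with $m$ edges in the whole model. The expectation is at most $Ne^{m\varphi(\lambda)}$. For cycles it is at most $e^{m\varphi(\lambda)}$, since the last edge must hit the first state.

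By Markov's inequality, w.h.p. every path, of any length $m$, costs at least $(\gamma_0-\eta)m-(2/\lambda)\log N$. Likewise, the probability that some cycle longer than $j$ has mean cost below $\gamma_0-\eta$ is at most $\sum_{m>j}e^{-\lambda\eta m/2}$. Shorter cycles are w.h.p. absent from $G$, and $j$ is arbitrary. So w.h.p. every cycle of $G$ has mean cost at least $\gamma_0-\eta$. Every walk decomposes into cycles and one path, which proves (b). □

We now prove Lemma 3.2. After each collision, call the subsequent steps, up to and including the next opening or until time $n$, a *replay*. There are at most $K$ replays, and they partition the old times.

Each replay is a walk in $G$. Costs are bounded, so Lemma A.1(b) gives
$$\mathbb E\sum_{t\text{ old}}(c_t-\gamma_0)\ge-\eta n-C\log N\cdot\mathbb EK-o(n).$$

Nothing about the model is revealed before the last token of a replay is chosen. Condition on the history at its start. By the chain rule, the expected sum of $H(q_t)$ over the replay is the entropy of its token string.

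If the graph explored so far satisfies (a), there are at most $VCNe^{\eta m}$ possible strings of length $m$. The entropy is then at most $\log(nVCN)+\eta\,\mathbb E[\text{length}]$. If that graph violates (a), so does $G$, and such replays contribute $o(n)$ in total. Hence
$$\mathbb E\sum_{t\text{ old}}H(q_t)\le\eta n+O(\log N)\,\mathbb EK+o(n).$$
By (3), $\mathbb EK\cdot\log N=o(n)$. Since $\eta$ is arbitrary, both claims follow. □

## B. Proof of the Lower Bound Theorem 3.3

Let $u=\lceil N^{1/25}\rceil$, $g=u^7$ and $\ell=u^6$. Choose $\epsilon\to0$ with $\epsilon\ge1/u$ and $n\le\epsilon u^{16}$, and put $k=\lceil\epsilon u^7\rceil$. By (3), w.h.p. $K<k$, so we may stop the sampler at its $k$-th collision. We identify states with their numbers in order of first visit. "Within $d$" refers to the difference of these numbers.

### B.1. Excursions and Collisions

The openings split into *excursions*, each consisting of zero or more consecutive discoveries followed by a collision. The last excursion may be unfinished. The first edge of an excursion is its *departure*. The states it discovers form an interval, its *segment*. The initial state is a segment by itself.

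A discovery that is not a departure is *internal*, and leads from $x$ to $x+1$ within a segment. A collision that is not a departure leaves the last state of its own segment.

A *run* of a path is a maximal subpath of internal edges, possibly a single state. Every run but the first is entered by a collision or begins at the first state of a segment.

Just before an opening, *mark* the heads of all earlier collisions and both ends of every segment, including the one under construction. There are at most $4k$ marks. Call a collision

- *$d$-short* if its own segment has at most $d$ states;
- *$d$-near* if its head is within $d$ of a mark;
- *rare* if it is both $g$-short and $g$-near.

We use two observations.

**(O1)** A collision is $d$-near if its head is within $d$ of an earlier collision's head, or of an end of the segment containing its head. Indeed, that segment has its final form when the collision occurs.

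**(O2)** Suppose that a collision lies on a path with at most $d$ states and is not $d$-short. Then the run before it is the first run of the path, or is entered by a $d$-near collision. Indeed, this run ends at the last state of a segment with more than $d$ states, so it misses the first state of that segment. Any edge entering it is therefore a collision, and (O1) applies.

Let $A$ count the collisions that are $\ell$-short or $\ell$-near, and let $B$ count the rare ones. Only the first $d+1$ openings of an excursion can be $d$-short collisions. Given the past, an opening is a collision with probability at most $n/N$, and a $d$-near collision with probability at most $4k(2d+1)/N$. Thus
$$\mathbb EA=O(k\ell n/N)=O(\epsilon^2u^4),\qquad \mathbb EB=O(k^2g^2/N)=O(\epsilon^2u^3).$$

For each number $z\le n+1$, define its *cloud* as follows. Initially it is the interval $(z-g,z]$. Whenever a collision lands in the cloud, add the last $g$ states of that collision's segment, or the whole segment if it is shorter.

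Until nine collisions have landed in it, the cloud has at most $9g$ states. Nine land with probability at most $\binom n9(9g/N)^9=O(u^{-18})$. By Markov's inequality and a union bound over $z$, w.h.p. at all times
$$A\le u^4,\qquad B<u^3,\qquad\text{every cloud has at most }9g\text{ states}.\tag{9}$$

States join a cloud only when their segment is completed. Consequently, if a collision's head ever belongs to a cloud, it already did when that collision occurred.

### B.2. Counting Ancestors

For a state $v$, let $S(v)$ be the set of states joined to $v$ by an explored path that ends at $v$ and has at most $g$ states.

**Lemma B.1.** *Whenever (9) holds, $|S(v)|\le55u^{11}$ for every $v$.*

*Proof.* Let $\mathcal T$ be a tree of shortest paths from $S(v)$ to $v$. Its *core* consists of $v$ and all paths in $\mathcal T$ to $v$ that begin with a departure.

*Step 1: the core has at most $u^3$ leaves.* Deleting the rare edges splits $\mathcal T$ into at most $u^3$ components. Suppose that two leaves of the core lie in one component, and follow their paths until they first meet, at a state $z$. Both paths begin with a departure and contain no rare edge.

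We claim that every collision on these paths is $g$-short, and hence not $g$-near. Otherwise, take the first collision on either path that is not $g$-short. It is not a departure, so the run before it is not the first run. By (O2), that run is entered by a $g$-near collision. This earlier collision is also $g$-short, so it is rare, a contradiction.

At most one discovery enters $z$, so one of the paths enters $z$ by a collision $e$. Consider the last run of the other path. If it begins at the first state of a segment, then $e$ is $g$-near by (O1). Otherwise it is entered by a different collision whose head is within $g$ of $z$. Whichever of these two collisions occurred later is then $g$-near. Both cases contradict the claim.

*Step 2: at most $5u^4$ collisions have their heads in the core.* By Step 1, the states of the core split into at most $u^3$ paths with at most $g$ states each. Cut these into at most $u^4$ disjoint *pieces* with at most $\ell$ states each.

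Suppose that a piece contains $a$ edges counted by $A$. By (O2), each of its collisions after the first is $\ell$-short, or the preceding collision on the piece is $\ell$-near. So the piece has at most $1+2a$ collisions. Hence at most $2+2a$ of its runs do not begin at the first state of a segment.

By (O1), each such run receives at most one collision that is not $\ell$-near, and the other runs receive none. Summing over the pieces and adding the $\ell$-near collisions gives at most $2u^4+3A\le5u^4$.

*Step 3: the rest of the tree.* Let the core have $m$ states. At most $m+5u^4$ edges of $G$ end in the core, and $m-1$ of them belong to it. The rest of $\mathcal T$ therefore consists of at most $5u^4+1$ subtrees.

These subtrees contain no departures. Each of their edges is internal, or is a collision leaving the last state of its own segment. Runs have at most $g$ states, so induction along a path shows that each subtree lies in the cloud of its root. Hence
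$$|S(v)|\le u^3g+9g(5u^4+1)\le55u^{11}.\qquad\square$$

### B.3. Closing a Cycle

The last edge opened on a cycle of length at most $g$ leads from the current state $v$ into $S(v)$, as it stood before that opening.

If the current segment already has more than $g$ states, then $S(v)$ consists of its last $g$ states, because no collision has yet landed in that segment. There are at most $k(g+1)$ other openings, and Lemma B.1 applies to them while (9) holds. The probability of closing such a cycle is therefore at most
$$o(1)+\frac{ng}{N}+\frac{55\,k(g+1)u^{11}}{N}=o(1)+O(\epsilon).$$
Since $g\ge N^{7/25}$, the theorem follows. □

## C. Proofs of Theorem 3.4 and Theorem 3.5(3)

We use three published results.

**(F1)** W.h.p. all finite distances in the model are $O(\log N)$. Moreover, the walk driven by uniform tokens has a unique stationary law $\mu$, and $\max_x\mu(x)=N^{-1+o(1)}$ (Addario-Berry et al., 2020, Theorems 1.1 and 1.2).

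**(F2)** After $\lceil2\log_VN\rceil$ steps, the total variation distance of this walk from $\mu$, maximized over starting states, tends to zero in probability (Bordenave et al., 2019, Theorem 1).

That theorem treats transition matrices whose rows are independent uniform permutations of given probability vectors, under sparsity and non-degeneracy conditions. Ours has this form after conditioning on the multiplicities in each row. Every row has at most $V$ nonzero entries, and w.h.p. all but $\log N$ rows are uniform on $V$ entries, so both conditions hold.

**(F3)** Give the nodes of the infinite $V$-ary tree independent distributions with law $\pi$. For $\gamma>\gamma_0$, the number of words of length $m$ from the root with cost at most $\gamma m$ is almost surely $e^{m(h_{\rm tree}(\gamma)+o(1))}$, and $h_{\rm tree}(\gamma)>0$ (Biggins, 1977).

**Lemma C.1.** *Fix $\gamma>\gamma_0$ and $\eta>0$, and let $b=\lceil\sqrt{\log N}\rceil$. W.h.p., from every state there are at least $e^{b(h_{\rm tree}(\gamma)-\eta)}$ words of length $b$ with cost at most $(\gamma+\eta)b$.*

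*Proof.* Explore breadth first to depth $b$ from a fixed state, without continuing past edges that lead to states already seen. Two or more such edges occur with probability $N^{-2+o(1)}$.

Complete the explored tree to a full $V$-ary tree, giving the missing nodes independent distributions. All its distributions are then i.i.d. If at most one edge led to a state already seen, all added nodes lie in the subtree of one child of the root.

Let $a=\lceil\sqrt b\rceil$. Call a node at depth $a$ *good* if it has at least $e^{b(h_{\rm tree}(\gamma)-\eta)}$ continuations to depth $b$ with cost at most $\gamma(b-a)$. By (F3), these nodes are independently good with probability $1-o(1)$. More than half are good, except with probability $e^{-\Omega(V^a)}=o(1/N)$.

Some good node then lies outside the subtree containing the added nodes. Reaching it costs at most $a\log(1/\rho)=o(b)$. A union bound over the $N$ states completes the proof. □

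### C.1. Proof of Theorem 3.4

Fix a model satisfying (F1), (F2) and Lemma C.1, so that every state has a word of length $b$ with cost at most $(\gamma_0+\eta/2)b$. By (F2) and submultiplicativity, the endpoint of each jump has conditional law within $N^{-2}$ of $\mu$ in total variation. Following a known route does not count as making new jumps.

W.h.p. the first $N^{0.7}$ jumps have two properties.

- No state is the endpoint of six jumps. Since $\max\mu\le N^{-0.9}$, this fails with probability at most $N(2N^{-0.2})^6=o(1)$.
- Among any $u^7$ consecutive jumps, at least half end at states with $\mu(x)\ge1/(4N)$. The other states have total mass at most $1/4$, so this follows from Azuma's inequality.

For the analysis, stop the algorithm if either property fails or the number of jumps reaches $N^{0.7}$. Until then, any $m$ stretches made of distinct jumps have total mass at least $mu^7/(40N)\ge mu^{-18}/40$. A $d$-probe at their union therefore succeeds with conditional probability
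$$\Omega\big(\min\{1,\ dm\,u^{-18}\}\big).\tag{10}$$

*Step 1.* In round $j$, the set $\mathcal H$ consists of $2^ju^2$ stretches. By (10), a trial succeeds with probability $\Omega(2^ju^{-7})$. Each of the $O(\log N)$ rounds thus takes $O(u^7)$ trials, or $O(u^{16})$ jumps, in expectation.

At the end, $\mu(\mathcal H)=\Omega(u^{-9})$, and each state of $\mathcal H$ has a known route to the hub of $O(u^9\log N)$ jumps. Consider any state with a known route of $u^7N^{o(1)}$ tokens from the hub. Going to it, from anywhere, takes $u^9N^{o(1)}$ tokens in expectation. Call this a *trip*.

*Step 2* takes $2u^{16}$ jumps.

*Step 3.* At least $u^9/2$ pairs remain unused throughout. By (10), a probe succeeds with probability $\Omega(u^{-3})$. The $u^4$ extensions take $O(u^7)$ trips in expectation. The known routes from the hub to each apex, and from each feeder to its apex, have $O(u^7)$ jumps.

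*Step 4.* When a sender starts, at least $m-2\lceil m/4\rceil+1\ge m/4$ receivers are unmatched. They own at least $u^7/4$ stretches, so a probe succeeds with probability $\Omega(u^{-4})$. Since $m\le u^3$, a round takes $O(u^7)$ trips in expectation. There are $O(\log N)$ rounds, and each lengthens the known routes by at most $u^7$ jumps. The final funnel has $u^4$ feeders.

*Step 5* takes $O(V^bu^7\log^5N)=u^7N^{o(1)}$ trips. It produces a walk of mean cost at most $\gamma_0+\eta/2$.

*Step 6.* By (10) with $d=u^7$ and $m=u^4$, a probe succeeds with probability $\Omega(u^{-7})$. This step takes $O(u^7)$ trips in expectation.

The stopped algorithm thus uses $u^{16}N^{o(1)}$ tokens in expectation. Since $16/25<0.7$, Markov's inequality shows that w.h.p. it finishes within $N^{16/25+o(1)}$ tokens without being stopped.

The closed walk consists of the optimized walk, the last probe, and a route from a feeder to the apex. The last two parts have $O(u^7\log^4N)$ tokens, which is a vanishing fraction of the whole. Costs are bounded, so the mean cost is at most $\gamma_0+\eta$ for large $N$. □

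### C.2. Proof of Theorem 3.5(3)

While some unopened edge is reachable, go to a nearest one and open it. A shortest route to a nearest unopened edge uses only opened edges, and by (F1) it has length $O(\log N)$. So w.h.p., after $O(N\log N)=o(n)$ tokens, the sampler knows everything reachable from its current state.

Choose $\gamma'>\gamma_0$ and $\eta>0$ with $\gamma'+\eta<\gamma$. In each subsequent block of $b$ tokens, output a uniformly random word among those of cost at most $(\gamma'+\eta)b$. By Lemma C.1, this sampler is feasible for large $N$ and has entropy rate at least $h_{\rm tree}(\gamma')-\eta-o(1)$.

The function $h_{\rm tree}$ is finite and concave on $(\gamma_0,\infty)$, hence continuous there. Letting $\eta\to0$ and $\gamma'\to\gamma$ completes the proof. □
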